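\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\zono}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\AB}{[A\;\,B]}

\title{Direct Proofs for Data-Driven Reachability with Matrix Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alanwar, Koch, Allg\"ower and Johansson showed that the reachable sets of an unknown linear system can be over-approximated with a matrix zonotope built from input-state data of full row rank and a bound on the process noise. We prove this theorem by an induction whose step is one line, without first enclosing the system matrices. The proof also applies when the data span only the reachable state-input pairs. Their extension to Lipschitz nonlinear systems is false as stated, as a scalar example shows. For dynamics that are Lipschitz on the reachable pairs together with the samples, we prove two corrected versions without using derivatives. The first adds an explicit box to the recursion. The second keeps the recursion and requires the samples to cover, with radius $\delta$, the $\delta$-neighborhood of the reachable pairs.
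\end{abstract}

\noindent\textbf{Keywords:} Reachable sets, noisy data, matrix zonotopes, Lipschitz systems.

\section{Introduction}

A system is certified safe once a set containing all of its reachable states is shown to avoid the unsafe region. When the dynamics are unknown, such a set has to be built from recorded trajectories. The main theorem of \citet[Theorem~2]{AKAJ21} does this for linear systems with bounded process noise, by combining zonotope propagation \citep{Kuhn98,Girard05,Althoff10} with a matrix zonotope $\cM_\Sigma$ computed from the data. Their Theorem~3 is an extension to Lipschitz systems. This paper looks for the most direct route to both guarantees.

The proofs of the linear theorem that we know have two stages. They first show that the true system matrices belong to $\cM_\Sigma$, and then compare the true recursion with the data-driven one. This is the plan of the original paper and of its journal version \citep[Lemma~1 and Theorem~1]{AKAJ23}. It is also the plan of the shortest complete proof we know, that of \citet[Lemma~2]{XRFA26}, which treats constrained matrix zonotopes as well. The original nonlinear argument is longer: it passes through a Taylor expansion, a model mismatch and a Lagrange remainder.

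We work with one transition at a time and compare it with the recorded transitions. For a linear system, we write the current state-input pair as a combination of samples. This device comes from the behavioral approach \citep{WRMD05,DT20}, and \citet{BKSA20} use it with noisy data. For a Lipschitz system, we compare with a single nearby sample, as in set membership identification \citep{MN04}. The results are the following.

\begin{itemize}
\item The linear theorem is proved at full strength by a single induction, under a weaker rank hypothesis (Theorem~\ref{th:lin}). The usual zonotope implementation of its recursion reduces to a linear map plus a rescaled noise set (Proposition~\ref{pr:closed}).
\item The nonlinear theorem is refuted as stated (Section~\ref{sec:eval}). Suppose that the dynamics are Lipschitz on the reachable pairs together with the samples, and that the samples cover those pairs with radius $\delta$. Then the theorem holds after one box is added to the recursion (Theorem~\ref{th:box}). It holds without that box if the covering extends to the $\delta$-neighborhood of those pairs (Theorem~\ref{th:margin}).
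\end{itemize}

The known linear proofs are already short, and ours rests on the same data equation. The saving there is modest: it is the removal of the first stage, with its expansion of the noise in generators. The saving is larger in the nonlinear case, where the Taylor analysis disappears, but there the statement has to be changed.

Section~\ref{sec:pb} fixes the setting. Sections~\ref{sec:lin} and~\ref{sec:nonlin} treat linear and Lipschitz systems, Section~\ref{sec:eval} works out examples, and Section~\ref{sec:con} concludes. No proof depends on a cited result.

\section{Preliminaries and Problem Statement}\label{sec:pb}

Operations on sets act elementwise. For example, $\mathcal A-\mathcal B=\{a-b\mid a\in\mathcal A,\ b\in\mathcal B\}$ and $\cM\cZ=\{Mz\mid M\in\cM,\ z\in\cZ\}$. We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the $j$th unit vector. A box is a product of compact intervals.

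\begin{definition}[Zonotope and matrix zonotope; \citealp{Kuhn98,Althoff10}]
The zonotope with center $c$ and generators $G=[g_1\ \dots\ g_\gamma]$ is
\[
\zono{c,G}=\Big\{c+\sum_{i=1}^{\gamma}\beta_i g_i\;\Big|\;|\beta_i|\le1\Big\}.
\]
If the center and the generators are matrices of a common size, the set is a matrix zonotope.
\end{definition}

Fix a horizon $N$, an initial set $\cX_0\subseteq\R^n$, input sets $\cU_k\subseteq\R^m$ and a noise zonotope $\cZ_w=\zono{c_w,G_w}$ with generators $g_1,\dots,g_\gamma$. The system is
\begin{equation}\label{eq:sys}
x(k+1)=f(z(k))+w(k),\qquad z(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix},
\end{equation}
where $f:\R^{n+m}\to\R^n$ is unknown.

\begin{definition}[Reachable set]
A trajectory of \eqref{eq:sys} is admissible if $x(0)\in\cX_0$ and $u(k)\in\cU_k$, $w(k)\in\cZ_w$ for every $k$. The reachable set $\cR_k$ consists of the values $x(k)$ of admissible trajectories. The set of reachable pairs is $\cF=\bigcup_{k=0}^N(\cR_k\times\cU_k)$.
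\end{definition}

The data are $T$ transitions, taken from one or several experiments:
\begin{equation}\label{eq:data}
x_j^+=f(z_j)+\hat w_j,\qquad \hat w_j\in\cZ_w,\qquad j=1,\dots,T.
\end{equation}
The samples $z_j$ and their successors $x_j^+$ are known, and the $\hat w_j$ are not. Let $Z_-$, $X_+$ and $\hat W_-$ be the matrices with columns $z_j$, $x_j^+$ and $\hat w_j$. Thus $Z_-$ stacks the matrices $X_-$ and $U_-$ of \citet{AKAJ21}. Let $\cM_w$ be the set of $n\times T$ matrices with every column in $\cZ_w$, so that $\hat W_-\in\cM_w$. This is their noise matrix zonotope, with center $C_w=[c_w\ \dots\ c_w]$ and generators $g_ie_j^\top$.

The problem is to construct, from the data, sets $\hR_k\supseteq\cR_k$ for $0\le k\le N$.

\section{Reachability Analysis for Linear Systems}\label{sec:lin}

Let $f(z)=\AB z$. Then \eqref{eq:data} reads $\AB Z_-=X_+-\hat W_-$. The main theorem of \citet{AKAJ21} is the case of the next statement in which $Z_-H=I$ and equality holds in \eqref{eq:lin}. In that case the horizon is arbitrary.

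\begin{theorem}\label{th:lin}
Let $f(z)=\AB z$, and let $H\in\R^{T\times(n+m)}$ satisfy $Z_-Hz=z$ for all $z\in\cR_k\times\cU_k$, $k<N$. Put $\cM_\Sigma=(X_+-\cM_w)H$. If
\begin{equation}\label{eq:lin}
\hR_0\supseteq\cX_0,\qquad \hR_{k+1}\supseteq\cM_\Sigma(\hR_k\times\cU_k)+\cZ_w\quad(k<N),
\end{equation}
then $\cR_k\subseteq\hR_k$ for $0\le k\le N$.
\end{theorem}

\begin{proof}
An admissible trajectory starts in $\hR_0$. If $x(k)\in\hR_k$ and $k<N$, then $z(k)\in\hR_k\times\cU_k$, and
\[
x(k+1)=\AB Z_-Hz(k)+w(k)=\underbrace{(X_+-\hat W_-)H}_{\in\,\cM_\Sigma}\,z(k)+w(k)\in\hR_{k+1}.\qedhere
\]
\end{proof}

\begin{remark}
The proof applies to every model consistent with the data, that is, with $\AB Z_-\in X_+-\cM_w$. If $Z_-H=I$, multiplying this relation by $H$ gives $\AB\in\cM_\Sigma$. This is Theorem~1 of \citet{AKAJ21}, the first stage of the earlier proofs. It is not used above, and it can fail under our hypothesis. For instance, take $A=B=1$, $\cU_k=\cZ_w=\{0\}$, the single sample $z_1=(1,0)$ and $H=[1\;\,0]$. Theorem~\ref{th:lin} applies, although $\cM_\Sigma=\{[1\;\,0]\}$ misses the true model. In general, the pseudoinverse $H=Z_-^\dagger$ satisfies the hypothesis whenever the reachable pairs lie in the span of the samples.
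\end{remark}

The proof of the main theorem is complete, and we turn to the evaluation of \eqref{eq:lin}. Consider a matrix zonotope with center $C$ and a zonotope $\cZ=\zono{v_0,[v_1\ \dots\ v_p]}$. Implementations replace their product by its \emph{standard enclosure}; see \citet[eq.~(40)]{XRFA26}. This is the zonotope with center $Cv_0$ whose generators are the $Cv_s$ for $s\ge1$ and the $Gv_s$ for $s\ge0$, where $G$ runs over the matrix generators. The generators of $\cM_\Sigma$ are outer products, as observed by \citet{XA26} and \citet{XRFA26}, and this gives a closed form.

\begin{proposition}\label{pr:closed}
Let $C=(X_+-C_w)H$ and $\rho=\sum_{s=0}^p\|Hv_s\|_1$. The standard enclosure of $\cM_\Sigma\cZ$ equals $C\cZ+\zono{0,\rho G_w}$, and this set contains $\cM_\Sigma\cZ$.
\end{proposition}

\begin{proof}
The center of $\cM_\Sigma$ is $C$, and its generator $-g_ie_j^\top H$ maps $v_s$ to $-(Hv_s)_j\,g_i$. For fixed $i$ these vectors are parallel, so the segments they generate add up to the segment generated by $\rho g_i$. This proves the equality.

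Now let $z\in\cZ$, and let $W\in\cM_w$ have columns $c_w+d_j$ with $d_j\in\zono{0,G_w}$. Then $(X_+-W)Hz=Cz-\sum_j(Hz)_jd_j$. Since $\|Hz\|_1\le\rho$ and $\zono{0,G_w}$ is convex and symmetric, this point lies in $Cz+\zono{0,\rho G_w}$.
\end{proof}

When $\cX_0$ and the $\cU_k$ are zonotopes, the implemented recursion is therefore
\begin{equation}\label{eq:closed}
\hR_{k+1}=C(\hR_k\times\cU_k)+\zono{c_w,(1+\rho_k)G_w},
\end{equation}
where $\rho_k$ is the value of $\rho$ for $\hR_k\times\cU_k$. Merging parallel generators leaves $\rho$ unchanged, so it can be done at every step without altering the sets.

\section{Reachability Analysis for Lipschitz Nonlinear Systems}\label{sec:nonlin}

Now let $f$ be nonlinear. No differentiability is assumed.

\begin{assumption}\label{as:lip}
There are $L^\star,\delta\ge0$ such that $\|f(z)-f(z')\|\le L^\star\|z-z'\|$ for all $z,z'\in\cF\cup\{z_1,\dots,z_T\}$, and every point of $\cF$ is within distance $\delta$ of a sample.
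\end{assumption}

\citet{AKAJ21} state the Lipschitz bound on $\cF$ and apply it to the samples in their proof. Assumption~\ref{as:lip} makes this use explicit.

Let $\ell(z)=b+Jz$ be any affine map, let $a_1^\top,\dots,a_n^\top$ be the rows of $J$, and put $r=f-\ell$. Let $\cZ_L$ be the smallest box containing the $T$ sets $x_j^+-\ell(z_j)-\cZ_w$. By \eqref{eq:data},
\begin{equation}\label{eq:res}
r(z_j)\in\cZ_L,\qquad j=1,\dots,T.
\end{equation}
With $\cZ_\epsilon=\zono{0,L^\star\delta I}$, consider the recursion
\begin{equation}\label{eq:nonlin}
\hR_0\supseteq\cX_0,\qquad
\hR_{k+1}\supseteq\ell(\hR_k\times\cU_k)+\cZ_w+\cZ_L+\cZ_\epsilon\quad(k<N).
\end{equation}

Theorem~3 of \citet{AKAJ21} asserts that \eqref{eq:nonlin}, with equalities, over-approximates $\cR_k$ for the fitted model
\begin{equation}\label{eq:fit}
\ell(z)=(X_+-C_w)D\begin{bmatrix}1\\z-z^\star\end{bmatrix},
\qquad\text{where}\quad
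\begin{bmatrix}1&\cdots&1\\z_1-z^\star&\cdots&z_T-z^\star\end{bmatrix}D=I
\end{equation}
and $z^\star$ is a chosen linearization point.\footnote{We read the $\operatorname{argmax}$ and $\operatorname{argmin}$ in their definition of $\cZ_L$ as $\max$ and $\min$. Their displayed recursion omits the shift by $z^\star$ that their proof uses. Our counterexample has $z^\star=0$, so it applies with or without the shift.}
Their argument ends at $f(z)\in\ell(z_j)+\cZ_L+\cZ_\epsilon$ for a sample $z_j$ near $z$, whereas the recursion needs $\ell(z)$ in place of $\ell(z_j)$. Section~\ref{sec:eval} shows that this gap cannot be closed under their hypotheses. The first remedy is to pay for the difference.

\begin{theorem}\label{th:box}
Let Assumption~\ref{as:lip} hold, let $\ell$ be any affine map, and put $\cZ_J=\zono{0,\delta\operatorname{diag}(\|a_1\|,\dots,\|a_n\|)}$. If $\hR_0\supseteq\cX_0$ and
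\[
\hR_{k+1}\supseteq\ell(\hR_k\times\cU_k)+\cZ_w+\cZ_L+\cZ_\epsilon+\cZ_J\quad(k<N),
\]
then $\cR_k\subseteq\hR_k$ for $0\le k\le N$.
\end{theorem}

\begin{proof}
An admissible trajectory starts in $\hR_0$. Suppose $x(k)\in\hR_k$ with $k<N$, and choose a sample $z_j$ within $\delta$ of $z=z(k)\in\cF$. By \eqref{eq:res}, the Lipschitz bound and the Cauchy--Schwarz inequality,
\[
x(k+1)=\ell(z)+w(k)+\underbrace{r(z_j)}_{\in\,\cZ_L}+\underbrace{f(z)-f(z_j)}_{\in\,\cZ_\epsilon}+\underbrace{J(z_j-z)}_{\in\,\cZ_J}\in\hR_{k+1}.\qedhere
\]
\end{proof}

The underlying estimate is standard: the error of a model is at most its error on the samples plus the covering radius times the Lipschitz constant of the error. See \citet{KCOB20} and \citet[Proposition~1]{DK25}.

The second remedy keeps the original sets and asks for samples around $\cF$ as well. On regular meshes, error bounds that do not depend on the slope of $\ell$ are known from interpolation \citep{SSY18}. For scattered samples we obtain one by choosing a sample near a point displaced from $z$ along that slope.

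\begin{theorem}\label{th:margin}
Let Assumption~\ref{as:lip} hold, and suppose in addition that every point $z+y$ with $z\in\cF$ and $\|y\|\le\delta$ is within distance $\delta$ of a sample. Then, for any affine map $\ell$, the recursion \eqref{eq:nonlin} gives $\cR_k\subseteq\hR_k$ for $0\le k\le N$.
\end{theorem}

\begin{proof}
Fix $z\in\cF$ and a coordinate $i$, and write $a=a_i$ and $L=L^\star$. We claim that
\begin{equation}\label{eq:claim}
r_i(z)\le r_i(z_j)+L\delta\quad\text{for some }j.
\end{equation}
If $a=0$ or $\delta=0$, a sample nearest to $z$ will do. Otherwise put $\lambda=\delta/(L+\|a\|)>0$. As $\|\lambda a\|\le\delta$, some sample $z_j$ is within $\delta$ of $z-\lambda a$. For $v=z-z_j$ we have $\|v-\lambda a\|\le\delta$, and hence
\begin{align*}
2\lambda\big(r_i(z)-r_i(z_j)\big)
&\le2\lambda\big(L\|v\|-a^\top v\big)\\
&=\|v-\lambda a\|^2-(\|v\|-\lambda L)^2+\lambda^2(L^2-\|a\|^2)\\
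&\le\delta^2+\lambda\delta(L-\|a\|)=2\lambda L\delta.
\end{align*}
This proves \eqref{eq:claim}. The same argument for $-f$ and $-\ell$ gives $r_i(z)\ge r_i(z_{j'})-L\delta$ for some $j'$. Since $\cZ_L$ is a box, \eqref{eq:res} yields $r(z)\in\cZ_L+\cZ_\epsilon$.

Along an admissible trajectory, $x(k)\in\hR_k$ now implies $x(k+1)=\ell(z(k))+w(k)+r(z(k))\in\hR_{k+1}$, and induction finishes the proof.
\end{proof}

\begin{remark}
Neither proof uses the way $\ell$ was obtained, so no rank condition on the data is needed. The map $\ell$ may also change at each time step, provided that $\cZ_L$ and $\cZ_J$ change with it. The constants $L^\star$ and $\delta$ must be valid upper bounds. Estimates of them from the samples do not by themselves give a guarantee.
\end{remark}

\section{Evaluation}\label{sec:eval}

All computations in this section are exact.

\paragraph{The linear recursion.}
In the five-dimensional example of \citet{AKAJ21}, the initial set has five generators, the input and noise sets have one each, and $T=65$. Without order reduction, the standard enclosure describes $\hR_1$ with $6+65\cdot7+1=462$ generators. Formula \eqref{eq:closed} describes the same set with $7$ generators, and $\hR_k$ with $5+2k$.

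\paragraph{A counterexample to the nonlinear statement.}
Take $n=m=1$, $N=2$, $\cX_0=\cZ_w=\{0\}$ and $\cU_k=[-3,3]$. Let $f(x,u)=\phi(x)$, where $\phi$ is the convolution of $7-|x-3|$ with an even smooth probability density supported in $[-\frac12,\frac12]$. Then $f$ is smooth and globally Lipschitz with $L^\star=1$, and $\phi(x)=7-|x-3|$ whenever $|x-3|\ge\frac12$. In particular,
\[
\phi(0)=4,\qquad\phi(4)=6,\qquad\phi(6)=4,\qquad\cF=\{0,4,6\}\times[-3,3].
\]

As data, take the trajectory $4,6,4,6$ with inputs $0,0,3$. The samples $(4,0)$, $(6,0)$ and $(4,3)$ lie in $\cF$ and cover it with radius $\delta=5$. Choose $z^\star=0$, the center of $\cX_0\times\cU_0$, as \citet{AKAJ21} recommend. The samples are affinely independent, so $D$ in \eqref{eq:fit} exists and is unique, and $\ell$ interpolates the data. Thus $\ell(x,u)=10-x$ and $\cZ_L=\{0\}$. Every hypothesis of their Theorem~3 holds, but its recursion gives
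\[
\hR_1=10+[-5,5]=[5,15],\qquad\text{whereas}\qquad\cR_1=\{4\}.
\]
Theorem~\ref{th:box} gives the valid enclosure $[0,20]$. Theorem~\ref{th:margin} does not apply, because $(-5,0)$ is at distance $9$ from the nearest sample.

\paragraph{Sharpness of the correction.}
Let $2<t<4$ and $\eta>0$. Repeat the construction with $4+t-|x-t|$, a density supported in $(t-4,4-t)$, input sets $[-\eta,\eta]$, and the trajectory $4,2t,4,2t$ with inputs $0,0,\eta$. Now $\ell(x,u)=4+2t-x$, $\cZ_L=\{0\}$ and $\delta=\sqrt{16+\eta^2}$, and the prediction error at the first step is $2t$. As $t\to4$ and $\eta\to0$, the ratio $2t/\delta$ tends to $2=L^\star+\|a_1\|$. Hence Theorem~\ref{th:box} becomes false if $\cZ_\epsilon+\cZ_J$ is scaled by any fixed factor less than one.

\section{Conclusion}\label{sec:con}

For linear systems with bounded process noise, the matrix zonotope guarantee follows from one substitution along a trajectory, provided that $Z_-H$ fixes the reachable pairs. The true model need not be enclosed. For Lipschitz systems, the guarantee as originally stated overlooks the variation of the fitted model between a reachable pair and a nearby sample. Under Assumption~\ref{as:lip}, it is restored either by adding the box $\cZ_J$ or by extending the covering condition to the $\delta$-neighborhood of $\cF$.

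\begin{thebibliography}{99}

\bibitem[Alanwar et~al.(2021)]{AKAJ21}
A.~Alanwar, A.~Koch, F.~Allg\"ower, and K.~H. Johansson.
Data-driven reachability analysis using matrix zonotopes.
In \emph{Learning for Dynamics and Control}, 2021. arXiv:2011.08472.

\bibitem[Alanwar et~al.(2023)]{AKAJ23}
A.~Alanwar, A.~Koch, F.~Allg\"ower, and K.~H. Johansson.
Data-driven reachability analysis from noisy data.
\emph{IEEE Transactions on Automatic Control}, 68(5), 2023. arXiv:2105.07229.

\bibitem[Althoff(2010)]{Althoff10}
M.~Althoff.
\emph{Reachability Analysis and its Application to the Safety Assessment of Autonomous Cars}.
PhD thesis, Technische Universit\"at M\"unchen, 2010.

\bibitem[Berberich et~al.(2020)]{BKSA20}
J.~Berberich, A.~Koch, C.~W. Scherer, and F.~Allg\"ower.
Robust data-driven state-feedback design.
In \emph{American Control Conference}, pages 1532--1538, 2020.

\bibitem[De~Persis and Tesi(2020)]{DT20}
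C.~De~Persis and P.~Tesi.
Formulas for data-driven control: Stabilization, optimality, and robustness.
\emph{IEEE Transactions on Automatic Control}, 65(3):909--924, 2020.

\bibitem[Dobrovoczki and Kis(2025)]{DK25}
P.~Dobrovoczki and T.~Kis.
Optimization techniques for modeling with piecewise-linear functions.
arXiv:2503.10405, 2025.

\bibitem[Girard(2005)]{Girard05}
A.~Girard.
Reachability of uncertain linear systems using zonotopes.
In \emph{Hybrid Systems: Computation and Control}, pages 291--305, 2005.

\bibitem[Knuth et~al.(2020)]{KCOB20}
C.~Knuth, G.~Chou, N.~Ozay, and D.~Berenson.
Planning with learned dynamics: Probabilistic guarantees on safety and reachability via Lipschitz constants.
arXiv:2010.08993, 2020.

\bibitem[K\"uhn(1998)]{Kuhn98}
W.~K\"uhn.
Rigorously computed orbits of dynamical systems without the wrapping effect.
\emph{Computing}, 61(1):47--67, 1998.

\bibitem[Milanese and Novara(2004)]{MN04}
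M.~Milanese and C.~Novara.
Set membership identification of nonlinear systems.
\emph{Automatica}, 40(6):957--975, 2004.

\bibitem[Singh et~al.(2018)]{SSY18}
K.~R. Singh, Q.~Shen, and S.~Z. Yong.
Mesh-based affine abstraction of nonlinear systems with tighter bounds.
arXiv:1811.02482, 2018.

\bibitem[Willems et~al.(2005)]{WRMD05}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor.
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem[Xie and Alanwar(2026)]{XA26}
P.~Xie and A.~Alanwar.
Orthogonal transformations for efficient data-driven reachability analysis.
arXiv:2604.13792, 2026.

\bibitem[Xie et~al.(2026)]{XRFA26}
P.~Xie, D.~M. Raimondo, R.~Findeisen, and A.~Alanwar.
Data-driven reachability analysis with optimal input design.
arXiv:2604.04758, 2026.

\end{thebibliography}

\end{document}
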